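# On singular values of matrices with Markov-dependent rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a deviation inequality for $N^{-1}\sum_{i=1}^N X_i\otimes X_i$ when the vectors $X_i$, in $\mathbb R^n$ or $\ell_2$, are a function of a stationary Markov chain with absolute spectral gap $1-\lambda>0$. Only fourth moments are required, and the leading term contains no logarithm. For isotropic vectors of length $O(\sqrt n)$ whose marginals have bounded fourth moments, and for $(1-\lambda)N\ge n\ge2$, the worst expected error in operator norm has exact order
$$\sqrt{\frac{n}{(1-\lambda)N}}+\frac{n\log n}{N\log(1/\lambda)}.$$
We give applications to random walks in convex bodies and to integral operators.

*Keywords:* Markov chains; sample covariance operators; singular values; spectral gap

## 1. Introduction

Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^n$ or $\ell_2$, each distributed as $X$, and put $\Lambda=\mathbb E(X\otimes X)$. This paper concerns the size of
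$$V_N=\Big\|\frac1N\sum_{i=1}^N X_i\otimes X_i-\Lambda\Big\|.$$
If $X$ is isotropic, meaning that $\Lambda=Id$, the squared singular values of the matrix $\Gamma$ with rows $X_i$ lie between $(1-V_N)N$ and $(1+V_N)N$.

The question was raised by Kannan *et al.* (1997), who needed to put a convex body in isotropic position using a sample of its points. Following Bourgain (1999) and Rudelson (1999), Mendelson and Pajor (2006) proved a general inequality, which we restate in terms of the confidence level.

**Theorem 1.1.** *Let the $X_i$ be independent. Assume that $\mathbb E\langle X,\theta\rangle^4\le\rho^4$ for all unit vectors $\theta$, and that $\|X\|$ has finite $\psi_\alpha$ norm $K_\alpha$, where $\alpha\ge1$. Put $A=K_\alpha(\log\min\{n,N\})^{1/2}(\log N)^{1/\alpha}/\sqrt N$. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$V_N\le Cu^{1+2/\alpha}\max\{\rho^2/\sqrt N+\|\Lambda\|^{1/2}A,\ A^2\}.$$

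Much subsequent work has aimed at removing the logarithms for independent rows. Adamczak *et al.* (2010) did so for log-concave vectors, and Mendelson and Paouris (2014) under $p>8$ marginal moments. Tikhomirov (2018) reached $p>4$, with a loss of $\log^4(N/n)$ at $p=4$. Abdalla and Zhivotovskiy (2022) gave a dimension-free bound for $p>4$ and recorded $p=4$ as an open problem; see also Jirak *et al.* (2024).

Points of a convex body, however, are usually generated by a random walk. For such samples, the matrix Bernstein inequality of Neeman *et al.* (2024) gives the following.

**Theorem 1.2.** *Let the $X_i$ be a function of a stationary Markov chain with absolute spectral gap $\gamma=1-\lambda$. If $X$ is isotropic in $\mathbb R^n$, $n\ge2$, and $\|X\|\le2\sqrt n$, then*
$$\mathbb EV_N\le C\Big(\sqrt{\frac{n\log n}{\gamma N}}+\frac{n\log n}{\gamma N}\Big).$$

Using the same inequality, Kook and Zhang (2024) obtained accuracy $\varepsilon$ for log-concave laws from $O(n\varepsilon^{-2}\log^2(n/\varepsilon)\log^2n)$ steps of a reversible chain with gap close to one. Sharp leading terms are available under the stronger assumption of $\psi$-mixing (Van Werde and Sanders 2023), and dimension-free bounds under another weak dependence condition (Nakakita *et al.* 2022). A spectral gap alone does not provide a coupling with independent blocks, as a walk on a very large expander of bounded degree shows.

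Our main result, Theorem 2.1, strengthens Theorem 1.1 by replacing independence with a spectral gap, dropping the $\psi_\alpha$ assumption, and removing the logarithms from the leading term. In the setting of Theorem 1.2, if also $\rho\le2$ and $\gamma N\ge n$, it gives
$$\mathbb EV_N\le C\Big(\sqrt{\frac n{\gamma N}}+\frac{n\log n}{N\log(1/\lambda)}\Big).\tag{1.1}$$
We show that this order is attained for every $\lambda\in[0,1)$. Thus dependence forces exactly one logarithm, which appears only in the second term and disappears when $\lambda$ is polynomially small in $n$. The case $\lambda=0$ includes the endpoint $p=4$ mentioned above.

Our leading term involves $\rho$ where Theorem 1.1 has $\|\Lambda\|^{1/2}$. Mendelson and Pajor make this substitution in their applications, but when $\rho$ is much larger than $\|\Lambda\|^{1/2}$, the logarithmic bounds can remain the better ones.

The proof expands traces in Boolean cumulants, which Van Werde and Sanders (2023) used for matrix sums along chains. Each term is a contraction of tensors along a graph, and we bound it by composing operators in the spirit of Mingo and Speicher (2012). The principle that crossing partitions contribute little is familiar from Bandeira *et al.* (2023). The main work here is to extract enough such gains from four moments while retaining the decay in time. Very small probabilities are handled by the Gaussian smoothing method of Catoni and Giulini (2017) and Zhivotovskiy (2021), together with Bourgain's separation of large and small values.

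Section 3 treats convex bodies, the optimality of (1.1), and eigenvalues of integral operators.

The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. An unmarked norm is Euclidean for vectors and the operator norm for operators. The Euclidean norm of a tensor is written $\|\cdot\|_{HS}$.

## 2. The deviation inequality

Let $(Y_i)$ be a stationary Markov chain on a standard Borel space $\Omega$, with kernel $P$ and invariant law $\mu$. Reversibility is not assumed. Write $\Pi f=\int f\,d\mu$. Let $X_i=F(Y_i)$, where $F$ is a measurable map into $\mathbb R^n$ or $\ell_2$.

**Assumption 2.1.** *There are $0\le\lambda<1$ and $0<\rho\le m$ such that:*

(i) $\|P-\Pi\|_{L_2(\mu)\to L_2(\mu)}\le\lambda$;

(ii) *$\mathbb E\|X\|^4\le m^4$, and $\mathbb E\langle X,\theta\rangle^4\le\rho^4$ for every unit vector $\theta$.*

We use the notation
$$\gamma=1-\lambda,\quad h=\log\frac1\lambda,\quad d=\frac{m^2}{\rho^2},\quad \ell=\log(ed),\quad \tau(u)=\frac u\gamma+\frac{\log d}h.$$
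Note that $h\ge\gamma$. Independent samples correspond to $\lambda=0$ and $\tau(u)=u$.

In $\mathbb R^n$ one may always take $m=\rho\sqrt n$, so that $d=n$. If the $L_4$ norms of the marginals are at most $\kappa$ times their $L_2$ norms, one may take $\rho^2=\kappa^2\|\Lambda\|$ and $m^2=\kappa^2\operatorname{tr}\Lambda$. Then $d$ is the effective rank of $\Lambda$.

**Theorem 2.1.** *Under Assumption 2.1, for all $N\ge1$, $R>0$ and $u\ge1$,*
$$\Pr\Big(V_N>C\Big[\frac{\rho m+\rho^2\sqrt u}{\sqrt{\gamma N}}+\frac{R^2\tau(u)}N\Big]\Big)\le e^{-u}+N\Pr(\|X\|>R).\tag{2.1}$$
*Moreover,*
$$\mathbb EV_N\le C\Big[\frac{\rho m}{\sqrt{\gamma N}}+\frac{\tau(1)}N\,\mathbb E\max_{i\le N}\|X_i\|^2\Big].\tag{2.2}$$

Until the proof of Theorem 2.1, we work in $\mathbb R^n$ and assume that $\|F\|\le1$ and $\lambda>0$. Put $s=\rho^2m^2$, so that $m^4=sd$ and $\rho^4=s/d$.

### Clusters

Fix an integer $q$ and maps $F_1,\dots,F_q$ from $\Omega$ into the unit ball, each satisfying (ii). Write $x_j=F_j(y_j)$.

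For $k\ge0$ let $Q_k=P^k-\Pi$. Its norm on $L_2(\mu)$ is at most $\lambda^k$, also for functions with values in a Euclidean space.

Let $B\subset\{1,\dots,q\}$ have $b$ elements, and let $t\in\mathbb Z^B$. List $B$ as $j_1,\dots,j_b$ in increasing lexicographic order of $(t_j,j)$. The *gaps* are $k_i=t_{j_{i+1}}-t_{j_i}$. Define a signed measure on $\Omega^B$ by
$$\kappa_t(dy)=\mu(dy_{j_1})\prod_{i<b}Q_{k_i}(y_{j_i},dy_{j_{i+1}}).$$
By a *coupling* we mean a probability measure all of whose one-dimensional marginals equal $\mu$. Expanding the kernels shows that $\kappa_t$ is a signed sum of $2^{b-1}$ couplings.

We can also leave the $i$th kernel unexpanded. Suppose that the vector-valued functions $f_-$ and $f_+$ depend on the variables before and after the $i$th gap, respectively. Then $\int\langle f_-,f_+\rangle d\kappa_t$ is a signed sum of $2^{b-2}$ terms
$$\int\langle\bar f_-,Q_{k_i}\bar f_+\rangle\,d\mu,\tag{2.3}$$
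where $\bar f_-$ and $\bar f_+$ are conditional expectations under couplings, given $y_{j_i}$ and $y_{j_{i+1}}$ respectively.

For $b\ge2$, let $k(t)$ be the smallest gap and $L(t)$ the sum of the gaps, and set
$$w(t)=\min\{\lambda^{k(t)/2},\ d\lambda^{L(t)}\}\le1.$$
Give each $j\in B$ two *legs*, both carrying the vector $x_j$. Join some legs in disjoint pairs, called *loops*, and attach to each loop a matrix $A$ of norm at most one. If $r$ legs remain free, we obtain a tensor of order $r$,
$$T=\int\prod_{\rm loops}\langle x_i,Ax_j\rangle\bigotimes_{\rm free\ legs}x_l\ d\kappa_t.$$

**Lemma 2.2.** *Let $b\ge2$.*

(a) *In all cases, $\|T\|_{HS}\le sd\lambda^{L(t)}\le sd\,w(t)$.*

(b) *If $r=2$, the matrix $T$ has operator norm at most $2^bs\,w(t)$.*

(c) *If $r\ge4$, then $\|T\|_{HS}\le2^bs\,w(t)$.*

(d) *Split the free legs into two non-empty groups, one of which has at least three legs. As an operator between the corresponding tensor products, $T$ has norm at most $2^bs\,d^{-1/4}$.*

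**Proof.** (a) Build the integrand in the order $j_b,\dots,j_1$. Each new leg either adds a tensor factor or contracts an existing one. The step at $j_i$ is therefore a linear map $M_i(y_{j_i})$ of norm at most $\|x_{j_i}\|^2$, and
$$T=\int M_1Q_{k_1}M_2\cdots Q_{k_{b-1}}M_b1\,d\mu.$$
The functions $\|M_1\|$ and $\|M_b\|$ have $L_2$ norm at most $m^2$, and the other $M_i$ are contractions. This proves (a). For (b) and (c), it now suffices to obtain the bound $2^bs\lambda^{k_i/2}$ for some $i$.

(b) Contract the two free legs with unit vectors and apply (2.3) at the first gap. Here $f_\pm$ take values in the tensor product indexed by the loops crossing that gap. Each $\|f_\pm\|$ is bounded by a product over the legs on its side. A free leg gives a factor $|\langle x_j,\theta\rangle|$, and any other leg gives $\|x_j\|$. On each side keep two factors, including all the free ones, and bound the rest by one. Hölder's inequality gives $\|f_-\|_{L_2}\|f_+\|_{L_2}\le\rho^2m^2$ under any couplings. Hence $\|T\|\le2^{b-2}s\lambda^{k_1}$.

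(c) Write $\|T\|_{HS}^2$ as an integral with respect to $\kappa_t\otimes\kappa_t$. Each free leg contributes a factor $\langle x_l,x_l'\rangle$, whose norm in $L_4(\mu\otimes\mu)$ is at most $\rho m$. Choose four free legs. Some gap, say of length $k$, has $a\in\{1,2,3\}$ of them before it and $4-a$ after it. Cutting both copies at this gap, we obtain $4^{b-2}$ terms of the form (2.3), with kernel $Q_k\otimes Q_k$ and
$$\|f_-\|_{L_{4/a}}\|f_+\|_{L_{4/(4-a)}}\le s^2.$$
On Hilbert-valued functions, this kernel has norm at most $\lambda^{2k}$ in $L_2$ and at most $4$ in $L_1$ and $L_\infty$. By Riesz–Thorin interpolation, its norm in $L_{4/3}$, $L_2$ and $L_4$ is at most $2\lambda^k$. Thus $\|T\|_{HS}^2\le4^bs^2\lambda^k$.

(d) Passing to the adjoint if necessary, assume that the second group has at least three legs. Replace $\kappa_t$ by a single coupling, and call the resulting operator $T_0$. Let $z$ be the tensor product of the vectors in the first group, let $x$ be its first factor, and let $U$ be a unit tensor of the same order as $z$.

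The singular value decomposition of $U$ gives $\langle U,z\rangle^2\le\sum_i\sigma_i^2\langle e_i,x\rangle^2$, with unit vectors $e_i$ and $\sum\sigma_i^2=1$. So $\|\langle U,z\rangle\|_{L_4}\le\rho$. Take an independent copy, denoted by primes, and keep three legs of the second group. Hölder's inequality with four factors gives
$$\|T_0U\|^2\le\mathbb E\Big[|\langle U,z\rangle\langle U,z'\rangle|\prod_{\text{three legs}}|\langle x_l,x_l'\rangle|\Big]\le\rho^2(\rho m)^3=s^2d^{-1/2}.$$
Summing over the couplings completes the proof. □

**Lemma 2.3.** *For $b=|B|\ge2$, put $D_b=1+(b+\ell)/h$. Then*
$$\sum_{t\in\mathbb Z^B:\ \min t=0}w(t)^{1/2}\le C^b\gamma^{-1}D_b^{\,b-2}.$$

**Proof.** With $\eta=b/(b+\ell)$ we have $w\le\min\{1,d\lambda^L\}\le e^b\lambda^{\eta L}$. Since $\sum_jt_j\le bL(t)$, it follows that
$$w(t)^{1/2}\le e^b\sum_{\{i,j\}}\lambda^{|t_i-t_j|/8}\prod_{l\in B}z^{t_l},\qquad z=\lambda^{1/(4(b+\ell))},$$
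where the sum is over pairs of distinct indices. Fix an index $j_0$ at which $t$ vanishes, and a pair $\{i,j\}$, labelled so that $j\ne j_0$. There are at most $b^3$ such choices. Summing first over $t_j$ gives at most $2/(1-\lambda^{1/8})\le16/\gamma$. Each of the remaining $b-2$ coordinates gives at most $1/(1-z)\le4D_b$. □

### Partitions

For a partition $\pi$ of $\{1,\dots,q\}$ without singletons and for $t\in\mathbb Z^q$, define
$$I(\pi,t)=\int\prod_{j=1}^q\langle x_j,x_{j+1}\rangle\ d\bigotimes_{B\in\pi}\kappa_{t|B},\qquad x_{q+1}=x_1.$$

Place $1,\dots,q$ on a circle. A *run* is a maximal arc of positions belonging to one block. As long as at least two blocks remain and one of them consists of a single run, delete such a block and close up the circle. The surviving blocks form the *core*. All choices, here and below, are made by a fixed rule.

Form a multigraph on the core blocks, with one edge for each boundary between consecutive runs. It is connected, and the circle describes a closed walk using every edge once. If there are at least two vertices, all degrees are even and at least four.

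Choose one vertex as the root. A vertex other than the root is:

- a *leaf* if it has exactly one neighbour;
- a *link* if it has exactly two neighbours and is joined to each by exactly two edges.

All remaining vertices, including the root, are *hubs*. The components left after removing the hubs are *strands*.

The neighbour of a leaf is a hub. Indeed, it is joined to the leaf by at least four edges, so it is not a link, and if it has no other neighbour it is the root. Also, links cannot form a cycle, since that cycle would be disconnected from the root. Thus every strand is a single leaf or a path of links.

Let $g_1$ be the number of hubs, $g_2$ the number of strands, and $g(\pi)=g_1+g_2$.

**Lemma 2.4.** *For every $t$,*
$$|I(\pi,t)|\le2^qd^{\,2-g(\pi)/50}\prod_{B\in\pi}s\,w(t|B)^{1/2}.$$

**Proof.** We integrate out the deleted blocks in order, maintaining a contraction matrix between each two consecutive surviving positions. Initially these matrices are identities. Integrating a block $B$ with a single run produces a matrix covered by Lemma 2.2(b). We extract the factor $2^{|B|}s\,w(t|B)$ and multiply the remaining contraction by the two adjacent ones.

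If the core has one block, Lemma 2.2(a) finishes the proof. Otherwise, suppose that it has $v$ blocks and $q'$ positions, and let $J$ be the absolute value of the remaining integral divided by $2^{q'}s^v$. We claim that
$$J\le\prod_{B\text{ in the core}}w(t|B),\qquad J\le d^{-(g_1-1)/12},\qquad J\le d^{\,g_1-g_2}.\tag{2.4}$$
The geometric mean of these bounds, with weights $1/2$, $12/25$ and $1/50$, is $d^{1/25-g(\pi)/50}\prod w(t|B)^{1/2}$. So (2.4) implies the lemma.

*First bound.* The integral is a contraction, along the edges of the graph, of tensors $T_B$ as in Lemma 2.2. Order the vertices, and view $T_B$ as an operator from the legs leading to earlier vertices to the legs leading to later ones. The integral is then a composition of the operators $T_B\otimes Id$, permutations of tensor factors, and contractions on the edges. It is bounded by the product of the operator norms of the $T_B$. Each of these is at most the corresponding Hilbert–Schmidt norm, so Lemma 2.2(c) gives the first bound.

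*Second bound.* Choose the order uniformly at random. We check that Lemma 2.2(d) applies to each hub other than the root with probability at least $1/3$. Such a hub has $k\ge2$ neighbours.

If its degree is at least six, it suffices that it have both an earlier and a later neighbour. This has probability $(k-1)/(k+1)\ge1/3$. If its degree is four, its edge multiplicities are $(1,3)$, $(1,1,2)$ or $(1,1,1,1)$. The edges then split into groups of sizes one and three with probability $1/3$, $1/3$ or $2/5$, respectively.

Hence some order gains the factor $d^{-1/4}$ at no fewer than $(g_1-1)/3$ vertices. At the other vertices we use Lemma 2.2(c).

*Third bound.* Expand the signed measures into at most $2^{q'}$ products of couplings. Under each product, different blocks are independent. Take absolute values and bound the loops by one. When the vector $z$ at the far end of an edge is fixed, the edge factor $|\langle x,Az\rangle|$ is at most $\|z\|$ and has $L_4$ norm at most $\rho\|z\|$.

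Integrate each strand $B_1,\dots,B_k$ in reverse order, using Hölder's inequality. The block $B_k$ has at least four edges. It contributes $\rho^4$ and leaves a factor $\|z\|$ at the far end of each edge. Each earlier block then carries two such norms and two edge factors. It contributes $m^2\rho^2$ and again leaves norms at the far ends. The whole strand contributes $s^k/d$.

Finally, bound each edge between hubs by the product of the norms at its ends. Every hub now carries at least four norms, and contributes at most $m^4=sd$. This proves (2.4). □

The next lemma shows that this gain is large enough to pay for the number of partitions.

**Lemma 2.5.** *One can mark $g(\pi)$ blocks of each partition $\pi$ so that at most $64^q$ partitions have any given family of marked blocks.*

**Proof.** A link has two runs. Either each run is adjacent to both neighbours of the link, or each run is adjacent to only one. In the second case call the link *turning*, since it sends the closed walk back to the vertex from which it came. A strand contains at most one turning link, because otherwise the walk would be trapped between two of them.

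Mark all hubs and one block in each strand, choosing the turning link when there is one. Each unmarked core block is then a non-turning link. Its *parent* is its neighbour in the direction of the marked block of its strand. Each of its runs is adjacent to exactly one run of its parent.

Given the marked blocks, record the following data.

1. The set of deleted positions, which has at most $2^q$ possibilities.
2. The partition of that set. It is non-crossing, since each block was an arc when deleted, so there are at most $4^q$ possibilities.
3. The division of the core into runs, which has at most $2^q$ possibilities.
4. Two bits for each unmarked core run, giving at most $4^q$ possibilities. The first points to the adjacent run of the parent. The second tells on which side of the marked block the link lies in its strand.

The children of a known block consist of the runs pointing to it, grouped by the second bit. Working outwards from the marked blocks therefore recovers $\pi$. □

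**Proposition 2.6.** *If $q$ is even and $\ell\le q\le4\ell^2$, then*
$$N(\mathbb EV_N^q)^{1/q}\le C\Big(\rho m\sqrt{N/\gamma}+\frac q\ell+\frac qh\Big).$$

**Proof.** Let $(Y_i')$ be an independent copy of the chain. The chain $\tilde Y_i=(Y_i,Y_i')$ satisfies (i) with the same $\lambda$, and we apply the preceding lemmas to it. Put
$$G(y,y')=F(y)\otimes F(y)-F(y')\otimes F(y').$$
By Jensen's inequality,
$$\mathbb E(NV_N)^q\le\sum_{t\in\{1,\dots,N\}^q}\mathbb E\operatorname{tr}\big(G(\tilde Y_{t_1})\cdots G(\tilde Y_{t_q})\big).$$

For fixed $t$, order the indices by $(t_j,j)$ and write each transition as $\Pi+Q_k$. This expresses the law of $(\tilde Y_{t_j})_{j\le q}$ as $\sum_\pi\bigotimes_{B\in\pi}\kappa_{t|B}$, where $\pi$ ranges over the partitions into intervals of that order. Partitions with a singleton contribute zero because $G$ is centred. Expanding each $G$ into its two terms turns every other contribution into a signed sum of $2^q$ integrals $I(\pi,t)$.

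Apply Lemma 2.4 and extend the sum to all pairs $(\pi,t)$ with $\pi$ free of singletons. There are at most $N$ choices for the earliest time in each block, so Lemma 2.3 gives
$$\mathbb E(NV_N)^q\le C^qd^2\sum_\pi d^{-g(\pi)/50}\prod_{B\in\pi}\sigma^2D_{|B|}^{|B|-2},\qquad\sigma^2=\frac{Ns}\gamma.$$

Let $D=q/\ell+q/h$. Then $D_b\le2D$ for $b\le q$, and $\sigma^{2|\pi|}D^{q-2|\pi|}\le(\sigma+D)^q$. By Lemma 2.5,
$$\mathbb E(NV_N)^q\le C^qd^2(\sigma+D)^q\sum_{(b_1,\dots,b_g)}\ \prod_{i=1}^g\binom q{b_i}\Big(\frac{D_{b_i}}D\Big)^{b_i-2}d^{-1/50}.$$
The sum runs over the possible lists of sizes of marked blocks. These satisfy $\sum b_i\le q$, so there are at most $2^q$ lists.

Now $qD_b/b\le D(1+\ell/b)$ and $(1+\ell/b)^b\le100^be^{\ell/100}$. Since $q\le4\ell^2$,
$$\binom qb\Big(\frac{D_b}D\Big)^{b-2}d^{-1/50}\le q^2e^b(1+\ell/b)^bd^{-1/50}\le C^b\ell^4e^{-\ell/100}\le C^b.$$
Thus $\mathbb E(NV_N)^q\le C^qd^2(\sigma+D)^q$, and $d^{2/q}\le e^2$. □

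### Small probabilities

Write $M=\gamma N$, let $\nu$ be the law of $X$, and let $\nu_N$ be the empirical measure of the $X_i$. We need a scalar Bernstein estimate, of a type going back to Lezaud (1998): if $0\le f\le1$, then
$$\mathbb E\exp\big(\pm\tfrac M2(\nu_N-\nu)f\big)\le\exp\big(\tfrac94M\nu(f^2)\big).\tag{2.5}$$

Here is a short proof. Put $\phi=\pm\frac\gamma2(f\circ F-\nu f)$ and $\delta=\|\phi\|_{L_2}$. The left side of (2.5) is $\int(e^\phi P)^N1\,d\mu$. Suppose that a function has mean $a$ and centred part of $L_2$ norm $b$. For its image under $e^\phi P$, these quantities satisfy
$$|a'|\le(1+\delta^2)|a|+2\delta b,\qquad b'\le2\delta|a|+(1-\gamma/2)b,$$
because $\|e^\phi-1\|_{L_2}\le2\delta$ and $e^{\gamma/2}\lambda\le1-\gamma/2$. So $|a|+4\delta b/\gamma$ grows by a factor of at most $1+9\delta^2/\gamma$ at each step, and (2.5) follows.

**Proposition 2.7.** *If $u\ge\ell^2$, then with probability at least $1-e^{-u}$,*
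$$V_N\le C\Delta,\qquad\Delta=\rho^2\sqrt{(d+u)/M}+u/M.$$

**Proof.** Let $(f_\xi)_{\xi\in\mathbb R^n}$ be a measurable family of functions with values in $[0,1]$, and let $K,u'>0$. Denote by $\mathbb E_\xi$ integration over $\xi\sim\mathcal N(\theta,Id/K)$. With probability at least $1-2e^{-u'}$, for all unit vectors $\theta$,
$$|\mathbb E_\xi(\nu_N-\nu)f_\xi|\le5\,\mathbb E_\xi\nu(f_\xi^2)+\frac{K+2u'}M.\tag{2.6}$$
To see this, put $\Phi(\xi)=\pm\frac M2(\nu_N-\nu)f_\xi-\frac94M\nu(f_\xi^2)$. By (2.5) and Markov's inequality, $\int e^\Phi d\mathcal N(0,Id/K)\le e^{u'}$ outside an event of probability $e^{-u'}$. The relative entropy of the shifted Gaussian is $K/2$, so the entropy inequality gives $\mathbb E_\xi\Phi\le K/2+u'$.

Now take $K=d+u$ and $a^2=\rho^2\sqrt{M/K}+1/K$. Then
$$\rho^4/a^2\le\Delta,\qquad a^2K/M\le\Delta,\qquad m^2/K\le\rho^2.$$
Let $a_j=2^ja$, and let $J$ be the number of integers $j\ge0$ with $a_j<1$. We have $J\le1+\log K\le\ell+\log(2u)$, so $J\ell\le3u$. We shall use (2.6) $J+3$ times, with $u'=u+\log(2J+6)\le Cu$.

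Write $y=\langle\theta,x\rangle$ and $\langle\xi,x\rangle=y+\zeta$, where $\zeta$ is a centred Gaussian of variance $\|x\|^2/K$. Put $f(x)=\|x\|^2/(Ka^2)\in[0,1]$, and note that $\nu(f^2)\le\rho^4/a^4$. Then
$$y^2=\mathbb E_\xi\min\{\langle\xi,x\rangle^2,4a^2\}-a^2f(x)+r_\theta(x),\tag{2.7}$$
where
$$0\le r_\theta(x)\le2(y^2-a^2)_++2\mathbb E(\zeta^2-a^2)_+\le2y^2\mathbf 1_{\{|y|>a\}}+2a^2f(x)^2.$$

Since $\mathbb E_\xi\nu(\langle\xi,\cdot\rangle^4)\le32\rho^4$, applying (2.6) after dividing by $4a^2$ bounds the deviation of the first term in (2.7) by $C\Delta$. Applying it to $f$ and $f^2$ gives
$$a^2|(\nu_N-\nu)f|+a^2(\nu_N+\nu)(f^2)\le C\Delta.$$
Also $\nu(y^2\mathbf 1_{\{|y|>a\}})\le\rho^4/a^2\le\Delta$. It remains to bound the empirical counterpart of this last quantity.

For $j<J$, use (2.6) with $f_\xi=\mathbf 1_{\{|\langle\xi,\cdot\rangle|>a_j\}}$ and with $16\ell/a_j^2$ in place of $K$. For $\|x\|\le1$ we have $2e^{-2\ell/\|x\|^2}\le\|x\|^4/d^2$. Symmetry and the Gaussian tail bound therefore give
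$$\tfrac12\mathbf 1_{\{|y|>a_j\}}\le\mathbb E_\xi f_\xi(x)\le\mathbf 1_{\{|y|>a_j/2\}}+\|x\|^4/d^2.$$
The right side has mean at most $17\rho^4/a_j^4$. Hence, uniformly in $\theta$,
$$\nu_N(|y|>a_j)\le C\Big(\frac{\rho^4}{a_j^4}+\frac{\ell}{Ma_j^2}+\frac uM\Big).$$
Summing over the levels,
$$\nu_N(y^2\mathbf 1_{\{|y|>a\}})\le\sum_{j<J}4a_j^2\,\nu_N(|y|>a_j)\le C\Big(\frac{\rho^4}{a^2}+\frac{J\ell+u}M\Big)\le C\Delta.$$
Since $V_N=\sup_\theta|(\nu_N-\nu)(y^2)|$, the proof is complete. □

**Proof of Theorem 2.1.** First keep the standing assumptions. For $u\ge\ell^2$, inequality (2.1) with $R=1$ follows from Proposition 2.7, because $\rho^2\sqrt d=\rho m$. For $1\le u\le\ell^2$, let $q$ be the least even integer not smaller than $u+\ell$. Then $q\le4\ell^2$ and $q/\ell+q/h\le C\tau(u)$, so Proposition 2.6 and Markov's inequality give (2.1) with $R=1$.

Scaling gives the case $\|X\|\le R$. The case $\lambda=0$ follows by letting $\lambda\downarrow0$. In $\ell_2$, project onto the first $n$ coordinates. This preserves the assumptions, and the projected errors increase to $V_N$.

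For general $X$ we may assume that $\Pr(\|X\|>R)\le1/N$. Apply the bounded case to $X\mathbf 1_{\{\|X\|\le R\}}$. Truncation changes the sample with probability at most $N\Pr(\|X\|>R)$. By the Cauchy–Schwarz inequality, it changes $\Lambda$ by at most $\rho^2/\sqrt N$. This proves (2.1).

Integrating the tail bound for the truncated vector gives, for every $R>0$,
$$\mathbb EV_N\le C\Big(\frac{\rho m}{\sqrt{\gamma N}}+\frac{R^2\tau(1)}N\Big)+2\,\mathbb E\|X\|^2\mathbf 1_{\{\|X\|>R\}}.\tag{2.8}$$
Let $W=\max_i\|X_i\|^2$ and $R^2=2\mathbb EW$. Fix $r\ge R^2$ and put $p=\Pr(\|X\|^2>r)$. By (i), the number of indices with $\|X_i\|^2>r$ has variance at most $2Np/\gamma$. The second moment method yields
$$\frac{Np}{Np+2/\gamma}\le\Pr(W>r)\le\frac12.$$
Hence $Np\le2/\gamma$, and then $p\le4\Pr(W>r)/(\gamma N)$. Integrating, we find that the last expectation in (2.8) is at most $4\mathbb EW/(\gamma N)$. This proves (2.2). □

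To compare with Theorem 1.1, recall that $K_\alpha=\inf\{K>0:\mathbb E\exp(\|X\|^\alpha/K^\alpha)\le2\}$. Taking $R=K_\alpha(u+\log 2N)^{1/\alpha}$ in (2.1) gives the following.

**Corollary 2.8.** *Suppose that Assumption 2.1 holds and that $K_\alpha<\infty$ for some $\alpha\ge1$. For every $u\ge1$, with probability at least $1-2e^{-u}$,*
$$V_N\le C\Big[\frac{\rho m+\rho^2\sqrt u}{\sqrt{\gamma N}}+\frac{K_\alpha^2(u+\log N)^{2/\alpha}}N\Big(\frac u\gamma+\frac{\log d}{\log(1/\lambda)}\Big)\Big].$$

With the smallest admissible $\rho$ and $m$, one has $m\le CK_\alpha$. Both logarithms of Theorem 1.1 have left the term of order $N^{-1/2}$. In that term, the confidence level now enters through the summand $\rho^2\sqrt u$, instead of the factor $u^{1+2/\alpha}$.

**Remark.** If $Y_1$ has a density $\varphi$ with respect to $\mu$, an event of stationary probability $p$ has probability at most $\|\varphi\|_{L_2(\mu)}\sqrt p$. The tail bounds therefore extend to such starting distributions.

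## 3. Applications

We begin with a walk whose invariant law is log-concave, for instance the uniform distribution on a convex body.

**Corollary 3.1.** *Let $(X_i)$ be a stationary Markov chain in $\mathbb R^n$ satisfying Assumption 2.1(i), with a centred, isotropic, log-concave invariant law. If $\gamma N\ge n\ge2$, the singular values $s_j(\Gamma)$ satisfy*
$$\mathbb E\max_{j\le n}\Big|\frac{s_j(\Gamma)^2}N-1\Big|\le C\Big(\sqrt{\frac n{\gamma N}}+\frac{n\log n}{N\log(1/\lambda)}\Big).$$
*In particular, the left side is at most $\varepsilon\in(0,1)$ once*
$$N\ge C\Big(\frac n{\gamma\varepsilon^2}+\frac{n\log n}{\varepsilon\log(1/\lambda)}\Big).$$

**Proof.** By Borell's lemma, the $L_4$ and $L_2$ norms of linear functionals are equivalent (see Milman and Schechtman 1986). So we may take $\rho=C$ and $d=n$. The theorem of Paouris (2006) states that $\Pr(\|X\|\ge r)\le e^{-cr}$ for $r\ge C\sqrt n$.

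With $M=\gamma N$, choose $R=C(\sqrt n+\log M)$ so that $\Pr(\|X\|>R)\le M^{-2}$. The last term of (2.8) is then at most $Cn/M$. Moreover,
$$\frac{R^2\tau(1)}N\le C\Big(\frac nM+\frac{n\log n}{Nh}+\frac{\log^3(eM)}M\Big).$$
Since $M\ge n$, both $n/M$ and $\log^3(eM)/M$ are at most $C\sqrt{n/M}$. □

Neither term can be improved, even for the cube.

**Proposition 3.2.** *Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^n$, and let $(X_i)$ be the stationary chain with $P=\lambda\,Id+\gamma\Pi$. If $\gamma N\ge n\ge2$ and $1\le q\le\gamma N$, then*
$$(\mathbb EV_N^q)^{1/q}\ge c\Big(\sqrt{\frac{n+q}{\gamma N}}+\frac{n(q+\log n)}{N\log(1/\lambda)}\Big).$$

**Proof.** At each step the chain draws a fresh point with probability $\gamma$. Conditionally on the times at which this happens,
$$NV_N=\Big\|\sum_{k=1}^KL_k(\xi_k\otimes\xi_k-Id)\Big\|,$$
where the $\xi_k$ are independent with law $\mu$ and the holding times $L_k$ sum to $N$. Since $\mathbb EK\le2\gamma N$, we have $K\le4\gamma N$ with probability at least $1/2$.

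Averaging over permutations of the $\xi_k$ shows that the conditional $L_q$ norm of $V_N$ is at least that of $\|K^{-1}\sum_k(\xi_k\otimes\xi_k-Id)\|$. An off-diagonal entry of this matrix is an average of $K$ independent symmetric variables with absolute mean $3/4$. By comparison with a Rademacher sum, its $L_q$ norm is at least $c\min\{1,\sqrt{q/K}\}$. The same estimate with $q=1$ shows that the first column has expected length at least $c\sqrt{n/K}$. This gives the first term.

For the second term we may assume that $\lambda>0$. By Jensen's inequality, the conditional mean of $V_N$ is at least $(n-1)\max_kL_k/N$. Since $q/h\le N$, we have $\Pr(L_1\ge\lceil q/h\rceil)\ge e^{-q}$, which gives the lower bound $cnq/(Nh)$.

Finally, put $L=\lceil(\log n)/(2h)\rceil$. Then $L\le\sqrt n/\gamma\le N/\sqrt n$, so there are at least $\sqrt n/2$ disjoint time intervals of length $L$. The chain is constant on each of them, independently, with probability $\lambda^{L-1}\ge n^{-1/2}$. Thus $\max_kL_k\ge L$ with probability at least $1-e^{-1/2}$, which gives $cn\log n/(Nh)$. □

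The cube satisfies $\rho\le2$ and $\|X\|\le2\sqrt n$. Taking $q=1$ shows that (1.1) and the error bound of Corollary 3.1 are sharp for every $\lambda$. If $\lambda\ge1/2$, then $h\le2\gamma$, and the moment bounds obtained by integrating (2.1) are sharp for this chain throughout the range $1\le q\le\gamma N$.

We turn to integral operators. Let $\Omega$ be a compact metric space and $\mathcal L$ a continuous positive-definite kernel on it, with $R^2=\sup_y\mathcal L(y,y)>0$. Let $0<\rho\le R$ be a bound on the norm of the natural map from its reproducing kernel Hilbert space into $L_4(\mu)$. The choice $\rho=R$ is always admissible.

Denote by $\eta_1\ge\eta_2\ge\cdots$ the eigenvalues of the integral operator of $\mathcal L$ on $L_2(\mu)$, and by $\hat\eta_1\ge\hat\eta_2\ge\cdots$ those of the matrix $(N^{-1}\mathcal L(Y_i,Y_j))_{i,j\le N}$. Both sequences are completed by zeros.

**Theorem 3.3.** *If the stationary chain $(Y_i)$ satisfies Assumption 2.1(i), then for every $u\ge1$, with probability at least $1-e^{-u}$,*
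$$\sup_j|\hat\eta_j-\eta_j|\le C\Big[\frac{\rho R+\rho^2\sqrt u}{\sqrt{\gamma N}}+\frac{R^2}N\Big(\frac u\gamma+\frac{\log(R/\rho)}{\log(1/\lambda)}\Big)\Big].$$

**Proof.** Take $F(y)=\mathcal L(y,\cdot)$ in the reproducing kernel Hilbert space, which is separable. Then $\|F\|\le R$, and (ii) holds with $m=R$. The non-zero eigenvalues of $\Lambda$ are the non-zero $\eta_j$, and those of $N^{-1}\sum X_i\otimes X_i$ are the non-zero $\hat\eta_j$. Weyl's inequality gives $\sup_j|\hat\eta_j-\eta_j|\le V_N$, and (2.1) applies. □
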